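\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{\bf Identified Sets and Conditional Regret under\\ Discrete Normal Measurement Error in a Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an ordinal confounder is recorded with error, a one-parameter model for the error appears to reduce treatment policy design to a simple sensitivity analysis. Liu and Ghassami use a truncated discrete normal model and show that its parameter $\sigma^2$ is locally non-identified. We ask what its identified set can look like globally, and how much approximate knowledge of $\sigma^2$ helps a decision maker. We consider binary outcomes, with the confounder and its measurement on the same scale. Without truncation, the possible identified sets are exactly the compact sets that contain zero and are closed under division by odd integers. Each such set is a limit of identified sets in the truncated model as the number of categories grows. With enough categories, the conditional average treatment effect in one stratum can approximate any sufficiently small continuous function of $\sigma^2$ on a compact interval of positive values. If the latent propensities lie in $[\eta,1-\eta]$ and $\sigma^2$ is known to lie in an interval of positive length, however short, the minimax regret within a stratum equals $(1-2\eta)/\{4(1-\eta)\}$ in the worst case over laws and numbers of categories. This is also its value with no parametric error model. The strata responsible must be rare: averaged over the population, the effect is Lipschitz in $\sigma^2$ on bounded intervals, uniformly in the number of categories.
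\end{abstract}

\section{Introduction}\label{sec:intro}
Personalized treatment decisions often depend on a graded feature, such as disease severity, that confounds the effect of treatment and is recorded with error. If the distribution of the error is known and invertible, the conditional average treatment effect (CATE) can be recovered from the observed data \citep{kuroki}. In practice, one usually knows at most the form of this distribution and a range for its spread.

\citet{lg} model the recorded category as a truncated discrete normal variable centered at the true category, with parameter $\sigma^2$. Their Theorem~2 recovers the CATE when $\sigma^2$ is given. Their Theorem~3 shows that, when the measurement matrix is square and the latent class probabilities are bounded away from zero, all values in some neighborhood of the true $\sigma^2$ fit the data equally well. Their Proposition~4 shows that the CATE is stable in the observed-data inputs when $\sigma^2$ is held fixed. Two improvements suggest themselves. First, under continuous normal error, any level below a compatible level is also compatible, because the excess noise can be absorbed into the latent variable. One might therefore expect the identified set to be an interval starting at zero. Second, one might expect a narrow range for $\sigma^2$ to give a narrow range for the CATE, whatever the number of categories.

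In this paper, we show that both improvements fail, and we measure the extent of the failure. We take the outcome to be binary and give the confounder and its measurement the same support. With three categories the identified set can already be disconnected. On the untruncated scale, a compact set containing zero is an identified set if and only if it contains $\sigma^2/3,\sigma^2/5,\dots$ whenever it contains $\sigma^2$. In the worst case over the number of categories, an arbitrarily narrow range for $\sigma^2$ gives the same minimax regret within a stratum as an unrestricted non-differential mechanism.

Section~\ref{sec:problem} sets up the problem. In Section~\ref{sec:sets}, we characterize the identified sets of the untruncated model and approximate them in the truncated one. In Section~\ref{sec:cate}, we construct laws with prescribed CATE curves and prove a complementary stability bound on average. Section~\ref{sec:policy} derives the exact worst-case regret, Section~\ref{sec:example} gives a three-category example, and Section~\ref{sec:conc} concludes. Proofs are in Appendix~\ref{app}.

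\subsection{Related Work}
Identification from one proxy with a known mechanism was studied by \citet{kuroki} and extended by \citet{vollmer}. For unknown mechanisms, \citet{ghassami} derive bounds from non-negative bridge functions, and \citet{finkelstein} derive bounds by optimizing under linear constraints. \citet{molinari} showed that identification regions under misclassification can be disconnected. Our contribution on this point is to determine which sets occur for the discrete normal family. The benchmark in our regret result follows the worst-case bounds of \citet{manski90} and the minimax-regret calculation of \citet{manski07}.

The closest mathematical precedent comes from image analysis. \citet[Section VII]{lindeberg} found that the passage from one sampled Gaussian kernel to a wider one is a smoothing operation, in the sense of never creating local extrema, only when the ratio of the variances is an odd integer. The easy direction of our Theorem~\ref{thm:Z} is essentially his observation. The converse, that no further constraint arises even from a continuum of compatible levels, is new to our knowledge, as are the results for the truncated model and the CATE.

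Two classical ideas enter the proofs. One is the alternating sequence that makes lognormal-type moment problems on a geometric progression indeterminate \citep{berg}. The other is the principle that analyticity of a characteristic function forces exponential moments \citep[Chapter 7]{lukacs}. We prove the variant of this principle that we need.

\section{Problem Description}\label{sec:problem}
We observe a treatment $A\in\{0,1\}$, an outcome $Y\in\{0,1\}$, covariates $X$, and a measurement $W$ of a latent confounder $U$. As in \citet{lg}, the potential outcomes satisfy consistency and are unconfounded given $(U,X)$, and the measurement is non-differential: given $U$, it is independent of the other variables. We write $P$ for the law of $(Y,A,X,W)$. In all our examples, $X$ takes countably many values.

\subsection{Compatible Error Levels}
Both $U$ and $W$ take values in a set $\K$. In the \emph{truncated model}, $\K=\K_k:=\{-\lfloor (k-1)/2\rfloor,\dots,\lceil (k-1)/2\rceil\}$. In the \emph{untruncated model}, $\K=\Z$. Write $s=\sigma^2$ and $q=q_s:=e^{-1/(2s)}$, with $q_0=0$ and $0^0=1$. The measurement mechanism is
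\[
p(W=w\mid U=u;s)=\frac{q^{(w-u)^2}}{\sum_{w'\in\K}q^{(w'-u)^2}}.
\]
Up to a shift of labels, the truncated model is that of \citet[Section 4]{lg} with $k_w=k_u=k$. The matrix $(q^{(w-u)^2})_{w,u\in\K}$ is invertible, on $\ell^1(\Z)$ in the untruncated case (see Appendix~\ref{app}). Hence, for each $x$ and $s$, there are unique summable vectors $f^{ay}$ such that
\[
v_x^{ay}(w):=P(W=w,A=a,Y=y\mid X=x)=\sum_{u\in\K}q^{(w-u)^2}f^{ay}(u),\qquad a,y\in\{0,1\}.
\]
Up to a positive factor depending only on $u$ and $s$, $f^{ay}(u)$ is the implied value of $p(u,a,y\mid x)$.

\begin{definition}[Identified set]
The identified set $\I(P)$ consists of the levels $s\geq0$ at which all four vectors $f^{ay}$ are non-negative for almost every $x$.
\end{definition}

This is the notion of observational equivalence in Theorem~3 of \citet{lg}.

\subsection{The CATE at a Compatible Level}
A plus sign in place of an index denotes summation over that index.

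\begin{definition}[Overlap]
Let $0<\eta<1/2$. The law $P$ has overlap $\eta$ at $s$ if $s\in\I(P)$ and $f^{a+}(u)\geq\eta f^{++}(u)>0$ for all $a$, all $u$, and almost every $x$.
\end{definition}

Thus every latent class is present and has propensity in $[\eta,1-\eta]$. Drawing $A$, $Y^{(0)}$, and $Y^{(1)}$ independently given $(U,X)$ then produces a causal model with observed law $P$. In the truncated case, this model satisfies Assumptions~1--5 of \citet{lg}. Its CATE $\E[Y^{(1)}-Y^{(0)}\mid X=x,W=w]$ equals
\begin{equation}\label{eq:cate}
\tau_P(s;x,w)=\frac{\sum_u q^{(w-u)^2}\Psi(f(u))}{\sum_u q^{(w-u)^2}f^{++}(u)},\qquad
\Psi(f):=f^{++}\Big(\frac{f^{11}}{f^{1+}}-\frac{f^{01}}{f^{0+}}\Big).
\end{equation}
The following elementary bound uses no parametric model and serves as our benchmark.

\begin{proposition}\label{prop:bench}
Under any non-differential mechanism, if the latent propensities lie in $[\eta,1-\eta]$, then the CATE at $(x,w)$ lies in an interval that is determined by $P$ and $\eta$ and has length
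\[
\Delta_\eta:=\frac{1-2\eta}{1-\eta}.
\]
\end{proposition}

\section{Identified Sets under Structured Measurement Mechanisms}\label{sec:sets}
\subsection{The Untruncated Model}

\begin{definition}
A set $S\subset[0,\infty)$ is odd-closed if it is compact, contains $0$, and contains $s/m$ for every $s\in S$ and every odd integer $m\geq1$.
\end{definition}

\begin{theorem}\label{thm:Z}
In the untruncated model, a set $S$ equals $\I(P)$ for some law $P$ if and only if $S$ is odd-closed.
\end{theorem}

For example, $\{0\}\cup\{1,1/3,1/5,\dots\}$ is an identified set. So is the union of $[0,1]$ with any closed subset of $[1,3]$.

To see where the arithmetic comes from, consider the generating function of the error. By the Jacobi triple product,
\begin{equation}\label{eq:theta}
\theta_s(z):=\sum_{j\in\Z}q^{j^2}z^j=\prod_{i\geq1}(1-q^{2i})(1+q^{2i-1}z)(1+q^{2i-1}/z).
\end{equation}
Put $z_t:=-e^{1/(2t)}$. For $s>0$, the zeros of $\theta_s$ outside the unit circle are simple and equal $z_{s/m}$, $m$ odd. The sequences $u\mapsto z_{s/m}^u$ are therefore invisible to the measurement at level $s$. They are not summable, so they do not contradict invertibility. Our main technical result, Lemma~\ref{lem:approx}, shows that a single observed law can nevertheless imitate them on any finite range of classes, with amplitudes prescribed as a function of $s$, while the latent masses outside that range stay positive. The only link between levels is that the amplitude chosen at $s/m$ reappears at $s$.

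\subsection{The Truncated Model}
Let $S^\epsilon$ denote the set of levels within distance $\epsilon$ of $S$.

\begin{theorem}\label{thm:transfer}
Let $P$ be a law in the untruncated model and let $0<\eta<1/2$. For all large $k$, there are laws $P_k$ on $\K_k$, converging to $P$ in total variation, with the following properties.
\begin{itemize}
\item[(a)] For each $\epsilon>0$, we have $\I(P)\subset\I(P_k)\subset\I(P)^\epsilon$ for all large $k$.
\item[(b)] For each $k$ and each $s\in\I(P)$, the latent class probabilities $p(u\mid y,a,x)$ implied by $P_k$ are bounded away from zero.
\item[(c)] $P_k$ has overlap $\eta$ at every $s$ at which $P$ does.
\end{itemize}
\end{theorem}

\begin{remark}
Fix $\sigma_0^2>0$ and apply Theorems~\ref{thm:Z} and~\ref{thm:transfer} to $S=\{0\}\cup\{\sigma_0^2/m:m\text{ odd}\}$. By part~(b), each $P_k$ satisfies the hypotheses of Theorem~3 of \citet{lg} at $\sigma_0^2$. Yet, as $k\to\infty$, the Lebesgue measure of $\I(P_k)$ tends to zero and its number of components tends to infinity. In particular, the neighborhood in their theorem cannot be enlarged to include $[0,\sigma_0^2]$.
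\end{remark}

On a restricted range of levels, three categories suffice and no approximation is needed.

\begin{proposition}\label{prop:small}
If $k=2$, then $\I(P)$ is an interval containing $0$. In contrast, there is a compact interval $\Sigma_0\subset(0,\infty)$ of positive length such that, for every $k\geq3$ and every closed $S\subset\Sigma_0$, some law $P$ on $\K_k$ has $\I(P)\cap\Sigma_0=S$.
\end{proposition}

\section{Dependence of the CATE on the Error Level}\label{sec:cate}
We now prescribe the identified set and the CATE together in the truncated model. Fix $\eta\in(0,1/2)$.

\begin{definition}
An interval $\Sigma=[s_-,s_+]$, with $0<s_-<s_+$, supports amplitude $\kappa>0$ if the following holds. For every odd-closed $S\subset[0,s_+]$, every continuous $\psi:\Sigma\to[-\kappa,\kappa]$, every $\epsilon>0$, and all sufficiently large $k$, there is a law $P$ on $\K_k$ with $P(X=0,W=0)>0$ such that
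\begin{itemize}
\item[(i)] $S\subset\I(P)\subset S^\epsilon$, and $P$ has overlap $\eta$ at every $s\in S$;
\item[(ii)] $|\tau_P(s;0,0)-\psi(s)|<\epsilon$ for all $s\in S\cap\Sigma$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:cate}
\leavevmode
\begin{itemize}
\item[(a)] Every such interval $\Sigma$ supports some amplitude $\kappa=\kappa(\Sigma,\eta)>0$.
\item[(b)] If $s_0>0$ and $0<\kappa<\Delta_\eta/2$, then $[s_0-\delta,s_0+\delta]$ supports amplitude $\kappa$ for all sufficiently small $\delta>0$.
\item[(c)] No interval supports an amplitude larger than $\Delta_\eta/2$.
\end{itemize}
\end{theorem}

The amplitude does not depend on how quickly $\psi$ oscillates. Consequently, the CATE has no modulus of continuity in $\sigma^2$ that is uniform in $k$, even with a binary outcome and fixed overlap. This does not conflict with Proposition~4 of \citet{lg}, which compares two evaluations at the same $\sigma^2$. A bound that is uniform in $k$ does hold after averaging over strata.

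\begin{proposition}[Stability on average]\label{prop:avg}
For every $b>0$, there is a constant $C=C(b,\eta)$ such that, for every $k$ and every law $P$ on $\K_k$ with overlap $\eta$ at $s,s'\in[0,b]$,
\[
\E\big|\tau_P(s;X,W)-\tau_P(s';X,W)\big|\leq C|s-s'|.
\]
\end{proposition}

\section{Treatment Policy Design}\label{sec:policy}
Suppose that a decision maker knows $P$ exactly, knows that overlap $\eta$ holds, and knows that $\sigma^2\in\Sigma$. If units in stratum $(x,w)$ are treated with probability $g$ and their CATE is $\tau$, the conditional regret is $\max(\tau,0)-g\tau$. Let $\Sigma(P)$ be the set of levels in $\Sigma$ at which $P$ has overlap $\eta$, and define
\[
\mathcal R(\Sigma,\eta):=\sup_{k,P,x,w}\ \inf_{g\in[0,1]}\ \sup_{s\in\Sigma(P)}\big\{\max(\tau_P(s;x,w),0)-g\,\tau_P(s;x,w)\big\}.
\]
The outer supremum runs over all $k$, all laws on $\K_k$ with $\Sigma(P)\neq\emptyset$, and all strata of positive probability. If $\Sigma$ is a single point, then $\mathcal R(\Sigma,\eta)=0$.

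\begin{theorem}\label{thm:regret}
For every interval $\Sigma\subset[0,\infty)$ of positive length and every $\eta\in(0,1/2)$,
\[
\mathcal R(\Sigma,\eta)=\frac{1-2\eta}{4(1-\eta)}.
\]
If $g$ is restricted to $\{0,1\}$, the value doubles. Both values are unchanged if the inner supremum runs over all non-differential models with observed law $P$ and latent propensities in $[\eta,1-\eta]$.
\end{theorem}

\begin{remark}
The models in the inner supremum share one observed law. The lower bound therefore applies to the expected conditional regret of every data-driven regime at every sample size, including the posterior-quantile and combined regimes of \citet[Section 6]{lg} under any priors. The bound concerns an individual stratum. By Proposition~\ref{prop:avg}, using the optimal regime for $s'$ when the truth is $s$ lowers the population mean outcome by at most $C|s-s'|$, provided that both levels lie in $[0,b]$ and have overlap $\eta$.
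\end{remark}

\section{Numerical Example}\label{sec:example}
Let $k=3$, and let $W$ be independent of $(Y,A,X)$ with probabilities proportional to $(30,12,1)$. Direct multiplication shows that the rows of the inverse of $(q^{(w-u)^2})$ are positive multiples of
\[
(1,\,-q-q^3,\,q^2),\qquad(-q,\,1+q^4,\,-q),\qquad(q^2,\,-q-q^3,\,1).
\]
The first row gives a positive latent mass for every $q<1$. Hence $s$ is compatible exactly when $12-31q+12q^4\geq0$ and $1-12q+30q^2-12q^3\geq0$. To three decimals,
\[
\I(P)=[0,\,0.231]\cup[0.487,\,0.541].
\]
These data are compatible with $\sigma^2=0$ and $\sigma^2=0.5$, but they refute $\sigma^2=0.25$. All three levels appear in the simulations of \citet{lg}, which use five categories.

\section{Conclusion}\label{sec:conc}
We characterized the identified sets of the untruncated discrete normal model and showed that the truncated model approximates all of them. We also showed that, in the worst case over the number of categories, approximate knowledge of $\sigma^2$ does not reduce minimax regret within a stratum, although it controls regret on average. The examples for Theorems~\ref{thm:Z}--\ref{thm:regret} come from a separation argument, which gives no explicit bound on the number of categories. We do not claim that identified sets are odd-closed at finite $k$. An exact description at fixed $k\geq3$, and the case $k_w>k_u$, are left open.

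\appendix
\section{Proofs}\label{app}

\subsection{Notation and an Approximation Lemma}
Fix $b>0$, and put $\Omega=[0,b]\times\Z$ and $\Theta=\theta_b(1)$. All estimates are uniform in $s\in[0,b]$, and the constants $c,C>0$ may change from line to line.

Fix $q_*\in(q_b,1)$. By \eqref{eq:theta}, $\theta_s$ has no zeros on $q_*\leq|z|\leq1/q_*$. The Laurent coefficients $d_s(j)$ of $1/\theta_s$ on this annulus are even in $j$, continuous in $s$, and bounded in absolute value by $Cq_*^{|j|}$. Let $D_s$ denote convolution with $d_s$. On $\ell^1(\Z)$, it inverts convolution with $(q^{j^2})_j$, and $D_0$ is the identity.

Put $e_\lambda(j)=\lambda^{|j|}$. The ratio $D_se_\lambda(j)/\lambda^{|j|}$ differs from $\sum_id_s(i)=1/\theta_s(1)$ by at most $C\sum_iq_*^{|i|}(\lambda^{-|i|}-1)$. Hence, for all $\lambda<1$ close enough to $1$,
\begin{equation}\label{eq:geom}
\lambda^{|j|}/(2\Theta)\leq D_se_\lambda(j)\leq2\lambda^{|j|}\qquad\text{on }\Omega.
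\end{equation}

For $\rho\in(0,\infty)\cup\{-1\}$, and for continuous real $h$ with compact support in $(0,\infty)$, define arrays on $\Omega$ by
\[
E_\rho(s,j)=\frac{\rho^j}{\theta_s(\rho)},\qquad
N_h(s,j)=\sum_{m\geq1\text{ odd}}h(s/m)\frac{z_{s/m}^j}{\theta_s'(z_{s/m})},\qquad N_h(0,j)=0.
\]
The sum has boundedly many non-zero terms. A finite real linear combination $F$ of such arrays is called \emph{admissible}. Admissible arrays are continuous and grow at most exponentially in $|j|$. Since $\theta_s(z_{s/m})=0$, they satisfy
\begin{equation}\label{eq:mass}
\sum_jq_s^{j^2}F(s,j)=F(0,0).
\end{equation}
The same identity holds for $F(s,j)=D_sv(j)$ with $v\in\ell^1$.

A finite signed measure $\mu$ on $\Omega$ is called \emph{annihilating} if $\int d_s(j-w)\,d\mu(s,j)=0$ for every $w\in\Z$. Multiplying by $z^w$ and summing over $w$ gives
\begin{equation}\label{eq:H}
H(z):=\int\frac{z^j}{\theta_s(z)}\,d\mu(s,j)=0\qquad\text{for }|z|=1.
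\end{equation}

\begin{lemma}\label{lem:moments}
If $\mu$ is annihilating and is non-negative on $\{|j|>J\}$ for some $J$, then $\int e^{j\xi}\,d|\mu|<\infty$ for all $\xi\in\R$.
\end{lemma}

\begin{proof}
Suppose that $\xi\in\R$ satisfies $\int e^{j\xi}d|\mu|<\infty$ and $H(e^{\xi+\mathrm i\omega})=0$ for $\omega\in[-2,2]$. By \eqref{eq:H}, this holds for $\xi=0$. On the rectangle $|\operatorname{Re}\omega|\leq2$, $|\operatorname{Im}\omega|\leq1$, the functions $g_s(\omega)=1/\theta_s(e^{\xi+\mathrm i\omega})$ are analytic and uniformly bounded together with their first derivatives. For purely imaginary $\omega$ in this rectangle, they are real and at least $c$. For $T\geq1$ and $n\in\Z$, let
\[
B_s(n)=\operatorname{Re}\int_{-2}^2e^{\mathrm in\omega-T\omega^2/2}g_s(\omega)\,d\omega.
\]
Shift the contour to $\operatorname{Im}\omega=y$, where $y$ is the point of $[-1,1]$ nearest to $n/T$. The vertical sides contribute $O(e^{-3T/2})$. If $|n|\geq T$, the horizontal side contributes $O(e^{-|n|+T/2})=O(e^{-T/2})$. If $|n|\leq T$, it contributes
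\[
e^{-n^2/(2T)}\operatorname{Re}\int_{-2}^2e^{-Tt^2/2}g_s(t+\mathrm iy)\,dt
=e^{-n^2/(2T)}\sqrt{2\pi/T}\,\big\{g_s(\mathrm iy)+O(T^{-1/2})\big\},
\]
which is positive for large $T$. Therefore, for large $T$,
\[
B_s(0)\geq cT^{-1/2},\qquad B_s(n)\geq-Ce^{-T/2}\ \text{ for all }n,\qquad|B_s(n)|\leq Ce^{-T/2}\ \text{ for }|n|\geq T.
\]
For an integer $l$ with $|l|$ large, take $T=|l|-J$. Integrate $H(e^{\xi+\mathrm i\omega})=0$ against $e^{-\mathrm il\omega-T\omega^2/2}$. Using the third bound on $\{|j|\leq J\}$ and the first two elsewhere, we obtain
\[
0=\int e^{j\xi}B_s(j-l)\,d\mu\geq cT^{-1/2}e^{l\xi}\mu([0,b]\times\{l\})-Ce^{-T/2}\int e^{j\xi}\,d|\mu|.
\]
It follows that $\int e^{j\xi'}d|\mu|<\infty$ whenever $|\xi'-\xi|<1/2$. Then $H(e^\zeta)$ is analytic on $|\operatorname{Re}\zeta-\xi|<1/2$, $|\operatorname{Im}\zeta|<\pi$, and vanishes there by the identity theorem. Thus our supposition also holds at $\xi\pm1/4$, and induction completes the proof.
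\end{proof}

\begin{lemma}\label{lem:residue}
If $\mu$ is annihilating and $\int e^{j\xi}d|\mu|<\infty$ for all $\xi\in\R$, then $\int F\,d\mu=0$ for every admissible $F$.
\end{lemma}

\begin{proof}
The function $H$ is analytic on $\mathbb C\setminus(-\infty,0]$. By \eqref{eq:H}, it vanishes on this set and at $-1$. This proves the claim for $F=E_\rho$.

For smooth $h$, choose a smooth $\Phi$ with compact support in $\{|z|>1\}$ such that $\Phi(z_t)=h(t)$ for all $t>0$. The Cauchy--Pompeiu formula gives
\[
N_h(s,j)=-\frac1\pi\int_{\mathbb C}\frac{z^j}{\theta_s(z)}\,\frac{\partial\Phi}{\partial\bar z}\,d^2z.
\]
We claim that the integral of $1/|\theta_s|$ over the support of $\Phi$ is bounded in $s$. The numbers $q^m|z|$, $m$ odd, form a geometric progression with ratio at most $q_b^2$, so at most one of them lies in $(q_b,1/q_b)$. The corresponding factor of \eqref{eq:theta} has modulus $q^m|z-z_{s/m}|\geq c|z-z_{s/m}|$, and only boundedly many $m$ can arise in this way. The product of the moduli of all other factors is at least $\prod_{i\geq1}(1-q_b^i)^3>0$. Since $1/|z|$ is locally integrable in the plane, the claim follows.

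Fubini's theorem now gives $\int N_h\,d\mu=-\pi^{-1}\int H\,(\partial\Phi/\partial\bar z)\,d^2z=0$. For continuous $h$, approximate uniformly by smooth functions supported in a fixed compact subset of $(0,\infty)$.
\end{proof}

\begin{lemma}[Approximation]\label{lem:approx}
Let $L_1,\dots,L_n$ be linear forms on $\R^d$ that are positive at $\one=(1,\dots,1)$. Let $F=(F^1,\dots,F^d)$ have admissible components, and suppose that $L_iF(s,j)\geq0$ for all $i$, all $s\in[0,b]$, and all $|j|>J$, where $J\geq0$. For every $\epsilon>0$, there is $v\in(\ell^1)^d$ such that, for all $i$ and all $s\in[0,b]$,
\begin{itemize}
\item[(i)] $0<L_iD_sv(j)-L_iF(s,j)<\epsilon$ for $|j|\leq J$;
\item[(ii)] $L_iD_sv(j)>0$ for $|j|>J$;
\item[(iii)] $\sum_jq^{j^2}|L_iD_sv(j)-L_iF(s,j)|<\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
We may normalize $L_i\one=1$. Let $\epsilon'>0$. In $C_0(\Omega)^n$, let $\mathcal V$ be the subspace of arrays $(L_iD_sv(j))_i$ with $v$ finitely supported. Let $\mathcal O$ be the open convex set of all $(g_i)_i$ with $|g_i-L_iF|<\epsilon'$ on $\{|j|\leq J\}$ and $g_i>-\epsilon'$ elsewhere.

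Suppose that $\mathcal V\cap\mathcal O=\emptyset$. By the Hahn--Banach and Riesz theorems, there are finite signed measures $\mu_i$ such that $\sum_i\int g_i\,d\mu_i$ is zero on $\mathcal V$ and positive on $\mathcal O$. The set $\mathcal O$ is stable under adding non-negative functions supported on $\{|j|>J\}$, so each $\mu_i$ is non-negative there. Taking $v$ with a single non-zero entry shows that $\nu_l=\sum_iL_{il}\mu_i$ is annihilating for each $l\leq d$, where $L_{il}$ is the $l$th coefficient of $L_i$. Hence so is $\sum_l\nu_l=\sum_i\mu_i$. Lemma~\ref{lem:moments} applies to this sum, and so every $\mu_i$ has all exponential moments. Lemma~\ref{lem:residue} then gives
\[
0=\sum_l\int F^l\,d\nu_l=\sum_i\int L_iF\,d\mu_i\geq\sum_i\int_{|j|\leq J}L_iF\,d\mu_i>0.
\]
The last inequality holds because $(L_iF\cdot1\{|j|\leq J\})_i\in\mathcal O$. This is a contradiction.

Thus some finitely supported $v_0$ gives an element of $\mathcal O$. Put $v=v_0+4\Theta\epsilon'e_\lambda\one$. By \eqref{eq:geom}, the added term raises $L_iD_sv_0(j)$ by an amount between $2\epsilon'\lambda^{|j|}$ and $8\Theta\epsilon'$. The negative part of $L_iD_sv_0(j)$ for $|j|>J$ is at most $\min(\epsilon',Cq_*^{|j|})$. For $\lambda$ close to $1$, this is less than $2\epsilon'\lambda^{|j|}$, and also $2\lambda^J>1$. This proves (i) and (ii) with error $\epsilon''=(1+8\Theta)\epsilon'$.

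For (iii), let $g(s,j)=L_iD_sv(j)-L_iF(s,j)$. By \eqref{eq:mass}, $\sum_jq^{j^2}g(s,j)=g(0,0)<\epsilon''$. Since $g>0$ on $\{|j|\leq J\}$ and $g>-L_iF$ elsewhere,
\[
\sum_jq^{j^2}|g(s,j)|\leq\epsilon''+2\sum_{|j|>J}q_b^{j^2}\sup_{s}|L_iF(s,j)|.
\]
The right-hand side is below $\epsilon$ if we first enlarge $J$ and take $\epsilon'$ small. Statements (i) and (ii) for the larger $J$ imply them for the original one.
\end{proof}

\subsection{Identified Sets}

\begin{proof}[Proof of Theorem~\ref{thm:Z}]
\emph{Necessity.} The set $\I(P)$ contains $0$, and it is closed because $D_sv(j)$ is continuous in $s$. If $s\in\I(P)$, then $\max_wP(W=w)\leq1/\theta_s(1)$, which tends to zero as $s\to\infty$. So $\I(P)$ is bounded. For odd $m$, we have $q_{s/m}=q_s^m$, so every non-constant factor of $\theta_{s/m}$ in \eqref{eq:theta} is also a factor of $\theta_s$. The quotient $\theta_s/\theta_{s/m}$ therefore has non-negative summable coefficients. Their convolution with $D_sv$ is $D_{s/m}v$, so $D_sv\geq0$ implies $D_{s/m}v\geq0$.

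\emph{Sufficiency.} Let $S$ be odd-closed, let $t\in(0,\infty)\setminus S$, and take $b=\max(S\cup\{t\})$. Choose $h$ supported in $(t/2,2t)\setminus S$ with $h(t)=-3\theta_t'(z_t)$. Since $S$ is odd-closed, $N_h$ vanishes on $S\times\Z$. Moreover, $N_h(t,0)=-3$. Put
\[
F=E_1+E_R+N_h,\qquad R=2e^{1/t}.
\]
Then $F>0$ on $S\times\Z$ and $F(t,0)\leq-1$. The zeros that contribute to $N_h$ have moduli in $[e^{1/(4t)},e^{1/t}]$. Hence $E_R$ dominates $N_h$ as $j\to\infty$, and $E_1$ dominates it as $j\to-\infty$, uniformly in $s$. Lemma~\ref{lem:approx} with $d=n=1$ gives $v_t\in\ell^1$ with $D_sv_t>0$ for all $s\in S$ and $D_tv_t(0)<0$. As $0\in S$, the vector $v_t$ is positive, and we normalize it to sum to one.

The open sets $\{s:D_sv_t(0)<0\}$ cover $[0,\infty)\setminus S$. Choose a countable subcover, indexed by $t_1,t_2,\dots$. Let $X$ take each positive integer value with positive probability, let $W$ given $X=i$ have distribution $v_{t_i}$, and let $A$ and $Y$ be fair coins, independent of each other and of $(X,W)$. Then $\I(P)=S$. For later use, note that $P$ has overlap $\eta$ at every $s\in S$, for every $\eta<1/2$.
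\end{proof}

In the next lemma, we label the categories $\K=\{0,\dots,n\}$, where $n=k-1$, and write $K_{s,k}=(q^{(w-u)^2})_{w,u\in\K}$. Put $C_0=\prod_{i\geq1}(1-q_b^{2i})^{-2}$.

\begin{lemma}[Truncation]\label{lem:trunc}
The matrix $K_{s,k}$ is invertible, and the following hold for $s\in[0,b]$ and $u\in\K$.
\begin{itemize}
\item[(a)] If $v\in\ell^1$ and $f=D_sv$, then
\[
\big|K_{s,k}^{-1}(v|_\K)(u)-f(u)\big|\leq C_0\sum_{i\geq1}q^{i^2}\big\{q^u|f(-i)|+q^{n-u}|f(n+i)|\big\}.
\]
In particular, the $\ell^1$ operator norm of $K_{s,k}^{-1}$ is bounded uniformly in $k$ and $s$.
\item[(b)] For all large $k$, there is a vector $o_k\in\R^\K$, not depending on $s$, with $\|o_k\|_1\leq C$ and $K_{s,k}^{-1}o_k(u)\geq C_0(q_b^u+q_b^{n-u})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The case $s=0$ is trivial. For $s>0$, put $t_j=q^{-2j}$, so that $q^{(w-j)^2}=q^{w^2}q^{j^2}t_j^w$. Thus $K_{s,k}$ is a rescaled Vandermonde matrix. Lagrange interpolation of $t\mapsto t^w$ gives, for $w\in\K$ and $j\in\Z$,
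\[
q^{(w-j)^2}=\sum_{u\in\K}q^{(w-u)^2}\Lambda_u(j),\qquad
\Lambda_u(j)=q^{j^2-u^2}\prod_{l\in\K\setminus\{u\}}\frac{t_j-t_l}{t_u-t_l}.
\]
Therefore $K_{s,k}^{-1}(v|_\K)(u)=f(u)+\sum_{j\notin\K}\Lambda_u(j)f(j)$. For $j>n$, the numerator of the product lies in $(0,q^{-2jn}]$, and its denominator has modulus at least $C_0^{-1}q^{-2u^2-n(n+1)+u(u+1)}$. Collecting exponents gives $|\Lambda_u(j)|\leq C_0q^{(j-n)^2+n-u}$. Reflection handles $j<0$. For the norm bound, extend a vector on $\K$ by zero and sum the inequality over $u$.

(b) Let $R=1+2C_0$, and fix $\lambda\in(q_b,1)$ satisfying \eqref{eq:geom}. Choose $\epsilon>0$ with $C_0(1+2\Theta)\epsilon\leq1/\{2\theta_b(R)\}$, and then $J$ with $(q_b/\lambda)^J\leq\epsilon/(4\Theta)$. Apply Lemma~\ref{lem:approx} to $F=E_R$ to obtain $v$, and put $o=v+\epsilon e_\lambda$ and $f=D_so$. Then $f>0$, and for $u\geq0$,
\[
f(u)\geq\frac{1\{u\leq J\}}{\theta_s(R)}+\frac{\epsilon\lambda^u}{2\Theta},\qquad
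C_0\sum_{i\geq1}q^{i^2}f(-i)\leq C_0\Big\{\frac1{(R-1)\theta_s(R)}+\epsilon+2\Theta\epsilon\Big\}\leq\frac1{\theta_s(R)}.
\]
Since $\theta_s(R)\geq1$, part (a) gives
\[
K_{s,k}^{-1}(o|_\K)(u)\geq\frac{\epsilon\lambda^u}{4\Theta}-C_0\lambda^{n-u}\sum_{j>n}f(j).
\]
The last sum tends to zero as $n\to\infty$, uniformly in $s$. For large $k$, adding the reflection of $o|_\K$ therefore gives the lower bound $\epsilon(\lambda^u+\lambda^{n-u})/(8\Theta)$. Multiplying this vector by $8\Theta C_0/\epsilon$ gives $o_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Choose $b>0$ with $\I(P)\subset[0,b]$, and translate $o_k$ to $\K_k$. Taking $s=0$ in Lemma~\ref{lem:trunc}(b) shows that $o_k$ is positive. Let $P_k$ have the same distribution of $X$ as $P$, and let its four cell vectors given $X=x$ be
\[
v_x^{ay}|_{\K_k}+\gamma_k(x)\,o_k,\qquad\gamma_k(x)=\frac{P(W\notin\K_k\mid X=x)}{1-2\eta}+\frac1k,
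\]
divided by their total mass. This mass is bounded uniformly in $x$ and $k$. For each $x$, the normalized vectors converge to $v_x^{ay}$ in $\ell^1$. By dominated convergence, $P_k\to P$ in total variation.

If $f=D_sv\geq0$, then $v\geq f$ coordinatewise, because convolution with $(q^{j^2})_j$ has unit diagonal. In the labels of Lemma~\ref{lem:trunc}, for every $\gamma\geq\sum_{j\notin\K}v(j)$,
\begin{equation}\label{eq:repair}
K_{s,k}^{-1}(v|_\K+\gamma o_k)(u)\geq C_0(q_b^u+q_b^{n-u})\Big\{\gamma-\sum_{j\notin\K}v(j)\Big\}.
\end{equation}
Applied to $v=v_x^{ay}$, this proves $\I(P)\subset\I(P_k)$ and part (b), since the term in braces is at least $1/k$. Applied to $v=v_x^{a+}-\eta v_x^{++}$ with $\gamma=(2-4\eta)\gamma_k(x)$, it proves part (c).

By Lemma~\ref{lem:trunc}(a), used with any value of $b$, for each $x$,
\begin{equation}\label{eq:conv}
\text{the vectors $f^{ay}$ of $P_k$ converge in $\ell^1$ to those of $P$, uniformly for bounded $s$.}
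\end{equation}
Suppose that $s_k\in\I(P_k)$ along a subsequence. If $s_k\to\infty$, the largest entry of the measurement matrix tends to zero. Then $\max_wP_k(W=w)\to0$, which contradicts $P_k\to P$. Hence every such sequence is bounded, and by \eqref{eq:conv} its limit points belong to $\I(P)$. This completes part (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
For $k=2$, a cell vector $(v_1,v_2)$ is compatible with $s$ if and only if $v_1\geq qv_2$ and $v_2\geq qv_1$. Both inequalities persist when $q$ decreases.

For $k\geq3$, let $T$ be the adjacency matrix of the path on $k$ vertices. For complex $|q|\leq1/4$, the Neumann series gives $K_{s,k}^{-1}=\mathrm{Id}-qT+q^2T^2+O(|q|^3)$ in the $\ell^\infty$ operator norm, uniformly in $k$. Put $q=\epsilon t$ with $|t|\leq3$, and let $v=(1,\dots,1,2\epsilon\beta,\epsilon^2\gamma)$ with $\beta,\gamma\in[0,3]$. The first $k-2$ coordinates of $K_{s,k}^{-1}v$ equal $1+O(\epsilon)$. The last two equal
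\[
\epsilon\{2\beta-t+O(\epsilon)\}\qquad\text{and}\qquad\epsilon^2Q(t),\quad Q(t)=t^2-2\beta t+\gamma+O(\epsilon).
\]
The remainder in $Q$ is affine in $(\beta,\gamma)$ and analytic in $t$. By Cauchy's estimates, its first two derivatives in $t$ are also $O(\epsilon)$ on $[0,2]$.

Fix a small absolute constant $\epsilon$, and let $\Sigma_0=\{s:q_s/\epsilon\in[1,3/2]\}$. For $t_0\in[1,3/2]$, the linear equations $Q(t_0)=Q'(t_0)=0$ have a solution $\beta=t_0+O(\epsilon)$, $\gamma=t_0^2+O(\epsilon)$. On $[1,3/2]$, the first $k-1$ coordinates are then positive and $Q''\geq1$, so $Q$ is positive except at $t_0$. Decreasing $\gamma$ slightly gives a positive vector that refutes an open neighborhood of $t_0$ in $[1,3/2]$, as small as we like, and nothing else in that interval. Cover $\Sigma_0\setminus S$ by countably many such neighborhoods that miss $S$, and assign the normalized vectors to values of $X$ as in the proof of Theorem~\ref{thm:Z}. If $S=\Sigma_0$, use the constant vector.
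\end{proof}

\subsection{Treatment Effects and Regret}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
For $a,y\in\{0,1\}$, inverse probability weighting gives
\[
p(Y^{(a)}=y\mid x,w)=\E\Big[\frac{1\{A=a,Y=y\}}{p(a\mid U,X)}\,\Big|\,x,w\Big]\geq\frac{P(A=a,Y=y\mid x,w)}{1-\eta}.
\]
Using both values of $y$ confines $\E[Y^{(a)}\mid x,w]$ to an interval of length $1-P(A=a\mid x,w)/(1-\eta)$. The two lengths add up to $\Delta_\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cate}]
Part (c) follows from Proposition~\ref{prop:bench}, on taking $S=[0,s_+]$ and a function $\psi$ that attains both $\kappa$ and $-\kappa$. For the other parts, put $b=s_+$.

\emph{Reduction to arrays.} Suppose that admissible arrays $G,G_A,G_Y$ satisfy
\begin{equation}\label{eq:pos}
|G_A|+|G_Y|<G\qquad\text{and}\qquad|G_A|\leq(1-2\eta)G\qquad\text{on }\Omega,
\end{equation}
and that, for $s\in\Sigma$,
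\begin{equation}\label{eq:target}
\psi(s)=-\frac1{G(0,0)}\sum_jq^{j^2}\,\frac{G\,G_A\,G_Y}{G^2-G_A^2}(s,j).
\end{equation}
Set $F^{ay}=G+(2a-1)G_A+(2y-1)G_Y$. By \eqref{eq:pos}, $F^{ay}>0$ and $F^{a+}\geq\eta F^{++}$. Also $F^{++}=4G$ and $\Psi(F)=-4GG_AG_Y/(G^2-G_A^2)$. By \eqref{eq:mass} and \eqref{eq:target}, substituting $F$ for $f$ in \eqref{eq:cate} at $w=0$ gives $\psi(s)$.

Apply Lemma~\ref{lem:approx} with $d=4$ and the six forms $f^{ay}$ and $f^{a+}-\eta f^{++}$. It gives four positive vectors $v^{ay}$ with overlap $\eta$ at every $s\in[0,b]$. Let $J\to\infty$ and let the error in the lemma tend to zero. For each fixed $j$, $\Psi(D_sv(j))\to\Psi(F(s,j))$ uniformly in $s$, since $F(\cdot,j)$ is positive and continuous on $[0,b]$. The tails of both sums in \eqref{eq:cate} are uniformly small, by $|\Psi(f)|\leq f^{++}$ and Lemma~\ref{lem:approx}(iii). We can therefore choose $v$ whose CATE at $w=0$ is within $\epsilon/2$ of $\psi$ on $\Sigma$.

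Normalize $v$, which does not change \eqref{eq:cate}, and use it as the stratum $X=0$. Add the strata $X=1,2,\dots$ constructed for $S$ in the proof of Theorem~\ref{thm:Z}. The resulting untruncated law has identified set $S$ and overlap $\eta$ on $S$. Now apply Theorem~\ref{thm:transfer}. By \eqref{eq:conv} and the same termwise argument, $\tau_{P_k}(s;0,0)$ converges to the untruncated CATE uniformly on $S$. Hence $P_k$ has the required properties for large $k$. It remains to construct the arrays.

\emph{Part (a).} Let $R=e^{1/s_-}$, $G=E_1+E_R$, and $G_A=\alpha E_{-1}$. By \eqref{eq:theta}, $\theta_s(-1)\geq c$, so we can fix $\alpha>0$ with $|G_A|\leq(1-2\eta)G/2$. Take $G_Y=N_h$, with $h=0$ on $(0,s_-/2]$. The right-hand side of \eqref{eq:target} equals $\sum_{m\text{ odd}}c_m(s)h(s/m)$, where
\[
c_m(s)=-\frac1{2\theta_s'(z_{s/m})}\sum_jq^{j^2}z_{s/m}^j\,\frac{G\,G_A}{G^2-G_A^2}(s,j).
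\]
Both $z_{s/m}^j$ and $G_A(s,j)$ have sign $(-1)^j$, so every summand is positive. Thus $c_m$ is continuous and nowhere zero on $(0,b]$.

Extend $\psi$ continuously to $[0,b]$, with the same supremum norm, so that it vanishes on $[0,s_-/2]$. Define
\[
h(s)=\frac1{c_1(s)}\Big\{\psi(s)-\sum_{m\geq3\text{ odd}}c_m(s)h(s/m)\Big\}
\]
successively on $[s_-/2,3s_-/2]$, $[3s_-/2,9s_-/2]$, and so on, up to $b$. Extend it continuously beyond $b$ with compact support. Then \eqref{eq:target} holds. There are finitely many steps, so $|h|\leq C\|\psi\|_\infty$ on $(0,b]$. All zeros contributing to $N_h$ have moduli in $(1,R]$, and hence
\[
|G_Y|\leq C\|\psi\|_\infty\max(1,R^j)\leq C'\|\psi\|_\infty G,
\]
where $C'$ depends only on $\Sigma$ and $\eta$. So \eqref{eq:pos} holds with $\kappa=1/(2C')$.

\emph{Part (b).} Choose $\alpha\in(0,1-2\eta)$ with $\kappa<\alpha/(1+\alpha)$. Then choose $\beta_0$ with $\kappa(1-\alpha^2)/\alpha<\beta_0<1-\alpha$, and put $\gamma=\max\{\alpha+\beta_0,\ \alpha/(1-2\eta)\}<1$. With $R=1/q_{s_0}$ and $\zeta>0$, let
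\[
G=\theta_{s_0}(R)E_R+\zeta(E_1+E_{2R}).
\]
For each $\zeta>0$, there is a neighborhood of $s_0$ on which
\begin{equation}\label{eq:dom}
\gamma\,q_s^{-j}<G(s,j)\qquad\text{for all }j\in\Z.
\end{equation}
For large $|j|$, this follows from the terms $E_1$ and $E_{2R}$. For the remaining $j$, it follows by continuity from $G(s_0,j)>R^j$. On this neighborhood, the function
\[
c(s)=-\frac1{G(0,0)}\sum_jq^{j^2}\frac{\alpha q^{-2j}G(s,j)}{G(s,j)^2-\alpha^2q^{-2j}}
\]
is continuous. As $\zeta\downarrow0$, we have $G(s_0,j)\downarrow R^j$ and $G(0,0)\to\theta_{s_0}(R)$. By monotone convergence, $c(s_0)\to-\alpha/(1-\alpha^2)$. Fix $\zeta$ with $|c(s_0)|>\kappa/\beta_0$. For all small $\delta<s_0/4$, both \eqref{eq:dom} and $|c(s)|\geq\kappa/\beta_0$ hold on $[s_0-2\delta,s_0+\delta]$.

Let $\varphi:[0,b]\to[0,1]$ be continuous, zero on $[0,s_0-2\delta]$, and one on $\Sigma=[s_0-\delta,s_0+\delta]$. Let $\beta=\psi/c$ on $\Sigma$, extended as a constant to the left, so that $|\beta|\leq\beta_0$. Put
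\[
G_A(s,j)=\alpha\varphi(s)z_s^j,\qquad G_Y(s,j)=\beta(s)\varphi(s)z_s^j,
\]
with both arrays equal to zero where $\varphi$ is. Since $b/3<s_0-2\delta$, each is of the form $N_h$, with only the term $m=1$ contributing. As $|z_s|=1/q_s$, condition \eqref{eq:dom} gives \eqref{eq:pos}. On $\Sigma$, the right-hand side of \eqref{eq:target} is $c(s)\beta(s)=\psi(s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Fix $x$. By \eqref{eq:cate}, the vector with entries $p(w\mid x)\tau_P(s;x,w)$ is $K_{s,k}\Psi(K_{s,k}^{-1}v_x)$, where $\Psi$ acts class by class and $\|v_x\|_1=1$. In the $\ell^1$ operator norm, $\|K_{s,k}\|\leq\Theta$ and
\[
\|K_{s,k}-K_{s',k}\|\leq|\theta_s(1)-\theta_{s'}(1)|\leq C|s-s'|.
\]
Lemma~\ref{lem:trunc}(a) bounds the inverses, so $\|K_{s,k}^{-1}-K_{s',k}^{-1}\|\leq C|s-s'|$ as well. On the convex cone $\{f\geq0:f^{a+}\geq\eta f^{++}>0,\ a=0,1\}$, the partial derivatives of $\Psi$ are at most $1+1/\eta$ in absolute value. Combining these bounds and integrating over $x$ proves the result.
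\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
By Proposition~\ref{prop:bench}, the CATE lies in a known interval $[l,r]$ of length $\Delta_\eta$ under every non-differential model with the stated overlap. If $l\geq0$ or $r\leq0$, zero regret is attainable. Otherwise, $g=r/(r-l)$ has regret at most $r|l|/(r-l)\leq\Delta_\eta/4$. The better deterministic choice has regret at most $\min(r,|l|)\leq\Delta_\eta/2$.

For the lower bound, let $0<\kappa'<\kappa<\Delta_\eta/2$. Apply Theorem~\ref{thm:cate}(b) to an interval $[s_0-\delta,s_0+\delta]\subset\Sigma$, with $S=[0,s_0+\delta]$ and $\psi(s)=\kappa(s-s_0)/\delta$. We obtain a law $P$ for which $\Sigma(P)$ contains one level with CATE at least $\kappa'$ and another with CATE at most $-\kappa'$. Every $g$ then has worst-case regret at least $\kappa'\max(g,1-g)$. This is at least $\kappa'/2$, and it equals $\kappa'$ for $g\in\{0,1\}$. Letting $\kappa'\uparrow\Delta_\eta/2$ completes the proof.
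\end{proof}

\end{document}
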